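# The Cost of Black Box Generation for Discrete Log-Concave Distributions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

**The Cost of Black Box Generation for Discrete Log-Concave Distributions in Fixed Dimension.** We study exact generation from a log-concave distribution on $\mathbb Z^d$, for fixed $d\ge2$, when a mode is known, the support is unknown, and probabilities can be evaluated at lattice points only. Suppose that the $2d$ neighbours of the mode have probability at least $\delta=e^{-L}$. We give a rejection algorithm whose expected number of evaluations is $O\big(L(L/\log L)^{d(d-1)/2-1}\big)$, and show that this is the optimal worst-case order as $\delta\to0$. In the plane the cost is paid once, and each further variate takes $O(1)$ evaluations on average. For $d\ge3$ it must be paid per variate, in batches of any size up to $\delta^{-1/2}$.

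*AMS Subject Classifications:* 65C10, 68Q17, 52C07.

**Der Aufwand der Black-Box-Erzeugung für diskrete log-konkave Verteilungen in fester Dimension.** Betrachtet wird die exakte Erzeugung log-konkav verteilter Punkte in $\mathbb Z^d$ ($d\ge2$ fest) bei bekanntem Modus und unbekanntem Träger. Haben die $2d$ Nachbarn des Modus mindestens die Wahrscheinlichkeit $\delta=e^{-L}$, so sind für $\delta\to0$ im ungünstigsten Fall im Mittel $\Theta\big(L(L/\log L)^{d(d-1)/2-1}\big)$ Auswertungen an Gitterpunkten notwendig und hinreichend. In der Ebene fällt dieser Aufwand nur einmal an, für $d\ge3$ dagegen für jeden von bis zu $\delta^{-1/2}$ Punkten.

## 1. Introduction

We call a probability vector $(p_x,\ x\in\mathbb Z^d)$ log-concave if $-\log p_x$ is the restriction to $\mathbb Z^d$ of a convex function from $\mathbb R^d$ to $(-\infty,\infty]$; see Murota (2003) and Brazitikos and Pafis (2026). For $d=1$, this means that the support is an interval and $p_k^2\ge p_{k-1}p_{k+1}$. The class contains the following distributions and their restrictions to convex sets:

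| Distribution | $p_x$ is proportional to | Parameters |
|---|---|---|
| Multinomial | $\frac1{(N-\sum x_i)!}\prod_i\theta_i^{x_i}/x_i!$ | $N\ge1$, $\theta_i>0$ |
| Multivariate hypergeometric | $\binom{N_0}{N-\sum x_i}\prod_i\binom{N_i}{x_i}$ | $N\le N_0+\dots+N_d$ |
| Discrete normal | $e^{-(x-\mu)^TA(x-\mu)}$ | $A$ positive definite |
| Uniform | $1_K(x)$ | $K$ convex and bounded |

For $d=1$, Devroye (1987) showed that a mode $m$ and a black box for the probabilities are enough: his rejection algorithm takes $4+p_m$ iterations on average. For related universal generators, see Hörmann (1994) and Leydold (2001), and for unnormalized probabilities, see Chewi et al. (2022). Devroye (2026) gave a loopless method for univariate log-concave densities.

For $d\ge2$, the multinomial can be generated one coordinate at a time (Devroye, 1986). Lattice points in an explicitly given polytope can be counted, and hence generated, by the method of Barvinok (1994). The random walk methods of Applegate and Kannan (1991) and Kannan and Vempala (1997) are approximate, and need slowly varying probabilities or a polytope containing a large ball. For minimization from comparisons at lattice points, see Veselov et al. (2020). For smooth, strongly log-concave densities, Chewi et al. (2023) showed that the number of queries for approximate sampling is logarithmic in the condition number in every fixed dimension $d\ge2$.

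This paper asks what becomes of the bound $4+p_m$ on $\mathbb Z^d$, when neither the support nor any smoothness is given. Knowing $m$ and $p_m$ no longer suffices. The uniform distribution on $\{m,m+v\}$ is log-concave whenever $v$ is *primitive* (its coordinates have greatest common divisor one), and $v$ can only be found by blind search. We therefore look at the neighbours of the mode as well.

For $d\ge2$ and $0<\delta\le1/20$, let $\mathcal C_d(\delta)$ be the class of log-concave distributions with a mode at a given point $m$ and
$$p_{m\pm e_i}\ge\delta\qquad(1\le i\le d),$$
where the $e_i$ are the unit vectors. Put
$$L=\log\frac1\delta,\qquad \ell=\log L,\qquad B_k=\ell\,(L/\ell)^{k(k-1)/2}.$$
Thus $B_2=L$, $B_3=L^3/\ell^2$ and $B_4=L^6/\ell^5$.

A *generator* is a randomized algorithm that knows $d,m,\delta$, evaluates $p$ at lattice points of its choice, and returns independent variates with exactly the distribution $p$. Its *cost* is the expected number of evaluations; other work is not counted. For fixed $d$ and $\delta\to0$, the smallest possible worst-case cost is as follows:

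| Dimension | One variate | $n$ variates | Source |
|---|---|---|---|
| $d=1$ | $O(1)$ | $O(n)$ | Devroye (1987) |
| $d=2$ | $\Theta(L)$ | $O(L+n)$ | Theorems 3 and 5 |
| $d\ge3$ | $\Theta(B_d)$ | $\Theta(nB_d)$ for $n\le\delta^{-1/2}$ | Theorems 2 and 4 |

So a uniformly bounded cost per variate survives in the plane, after a set-up. For $d\ge3$, no set-up with polynomially many evaluations in $L$ can restore it, and the exponent of $L$ grows quadratically with the dimension. We know of no earlier bounds for this problem.

Throughout, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide factors that depend on $d$ only. These factors are large, and we make no claim of practical speed.

## 2. Properties of Log-Concave Distributions on the Lattice

Take $m=0$ and write $p_x=p_0e^{-f(x)}$, with $f$ convex on $\mathbb R^d$ and $f(0)=0$. Since $0$ is a mode, we may replace $f$ by $\max(f,0)$. Let $K_t=\{x\in\mathbb R^d:f(x)\le t\}$, and let $\#K$ be the number of lattice points in a set $K$. Then $\pm e_i\in K_L$, $1/p_0\le e^L$, and
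$$\theta K_t\subseteq K_{\theta t}\quad(0<\theta\le1),\qquad p_0\,\#K_t\le e^t.\tag{1}$$
The rejection constant of our algorithm will be of order $p_0\operatorname{vol}K_t$ for a certain $t$. We must therefore bound volumes by numbers of lattice points.

A *lattice subspace* $F$ is a linear subspace spanned by lattice points. Let $\Delta(F)$ be the volume of a fundamental cell of $F\cap\mathbb Z^d$, with $\Delta(\{0\})=1$. Its square is the determinant of an integer Gram matrix, so $\Delta(F)\ge1$.

A subset of $F$ has *width at most $w$* if some nonzero linear functional on $F$, integer-valued on $F\cap\mathbb Z^d$, varies by at most $w$ over it. We use Khinchine's flatness theorem (see Kannan and Lovász, 1988): there is an $\omega=\omega(d)$ such that every bounded convex subset of $F$ without lattice points has width at most $\omega$.

**Lemma 1:**

*Let $K$ be a bounded convex set containing the closed ball of radius $r$ about $0$. For a lattice subspace $F$ of dimension $k\ge1$, put $V(F)=\operatorname{vol}_k(K\cap F)/\Delta(F)^k$, and put $V(\{0\})=1$.*

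*(a) If $K\cap F$ has width at most $w$, then $V(F)\le w^kr^{1-k}V(F')$ for some lattice subspace $F'$ of dimension $k-1$.*

*(b) If $M>0$ and $K\cap F$ does not have width at most $2\omega M$, then $V(F)\le(2M)^k\,\#(K/M)$.*

*Proof of Lemma 1:*

(a) We may assume that the functional maps $F\cap\mathbb Z^d$ onto $\mathbb Z$. Let $F'$ be its kernel. Then $K\cap F$ lies in a slab parallel to $F'$ of Euclidean thickness $h=w\Delta(F)/\Delta(F')$.

Consider a section of $K\cap F$ parallel to $F'$, at distance $s$ from it. On the other side of $F'$, the set $K\cap F$ has a point at distance $r$. The homothety with this centre and ratio $r/(r+s)\ge r/h$ maps the section into $K\cap F'$. Integrating over the sections gives
$$\operatorname{vol}_k(K\cap F)\le h\,(h/r)^{k-1}\operatorname{vol}_{k-1}(K\cap F').$$
Divide by $\Delta(F)^k$ and use $\Delta(F')^k\ge\Delta(F')^{k-1}$.

(b) Put $C=(K\cap F)/(2M)$. By the flatness theorem, every translate of $C$ in $F$ contains a lattice point. Hence $-C$ contains a measurable fundamental domain $D$ for $F\cap\mathbb Z^d$. Each $x\in C$ equals $y+z$ with $y$ a lattice point and $z\in D$, and then $y=x-z\in2C\subseteq K/M$. Therefore $\operatorname{vol}_kC\le\Delta(F)\,\#(K/M)$. Now use $\Delta(F)\le\Delta(F)^k$. ∎

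A *cross* is a set $\{x\pm b_1,\dots,x\pm b_d\}$, where $x\in\mathbb Z^d$ and $b_1,\dots,b_d$ is a basis of $\mathbb Z^d$. The next lemma is an easy relative of the volume bounds of Hensley (1983) and Lagarias and Ziegler (1991).

**Lemma 2:**

*There is an $A=A(d)$ such that $\operatorname{vol}K\le A\,\#K$ for every convex set $K$ that contains a cross.*

*Proof of Lemma 2:*

Intersecting with large balls, we may assume that $K$ is bounded. After an affine map that preserves the lattice, the cross is $\{\pm e_i\}$, so that $r=d^{-1/2}$ will do. Start at $F=\mathbb R^d$, where $V(F)=\operatorname{vol}K$, and apply Lemma 1(a) with $w=2\omega$ for as long as possible. Each step costs a bounded factor. We arrive either at a subspace to which Lemma 1(b) applies with $M=1$, or at $V(\{0\})=1\le\#K$. ∎

**Theorem 1:**

*Let $p\in\mathcal C_d(\delta)$ and $1\le t\le L$, and assume that $K_t$ contains a cross. Then $p_0\operatorname{vol}K_t\lesssim e^t$. If, moreover, $K_t$ has width at most $w$, where $w\ge1$, then*
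$$p_0\operatorname{vol}K_t\lesssim w^dB_d.$$

*Proof of Theorem 1:*

The first bound follows from Lemma 2 and (1). It shows that $K_t$, a convex set with interior points and finite volume, is bounded. It also implies the second bound when $t\le\ell$, because $e^\ell=L\le B_d$.

Assume then that $t>\ell$. By (1), Lemma 1 applies to $K=K_t$ with $r=t/(L\sqrt d)$. We claim that every lattice subspace $F$ of dimension $k\ge1$ satisfies
$$p_0V(F)\lesssim(t/\ell)^kB_k.\tag{2}$$
For $k=1$, take $M=t$. Lemma 1 gives either $V(F)\le2\omega t$ or $V(F)\le2t\,\#K_1$. In both cases $p_0V(F)\lesssim t=(t/\ell)B_1$.

For $k\ge2$, take $M=t/\ell$, so that $K_t/M\subseteq K_\ell$. If Lemma 1(b) applies, then
$$p_0V(F)\le(2M)^ke^\ell\le(2M)^kB_k.$$
Otherwise, Lemma 1(a) with width $2\omega M$ gives
$$V(F)\lesssim M^k(L/t)^{k-1}V(F')=M\,(L/\ell)^{k-1}V(F').$$
Since $B_k=(L/\ell)^{k-1}B_{k-1}$, the claim (2) follows by induction.

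Finally, apply Lemma 1(a) to $\mathbb R^d$ with the given $w$, and use (2) with $k=d-1$:
$$p_0\operatorname{vol}K_t\lesssim w^d(L/t)^{d-1}(t/\ell)^{d-1}B_{d-1}=w^dB_d.\qquad∎$$

## 3. A Rejection Algorithm

The set-up grows a polytope inside a level set, and lowers the level until it is less than 2 or the set is flat. Growing a polytope, reducing the basis and detecting flatness are ideas from the integer programming algorithm of Lenstra (1983). Here they have to be carried out with evaluations at lattice points alone.

A *box* is a set $\Pi=\{\sum z_ib_i:|z_i|\le s_i\}\subset\mathbb R^d$, where $b_1,\dots,b_d$ is a basis of $\mathbb Z^d$. Its volume is $\prod(2s_i)$. For $x=\sum z_ib_i$, write $\|x\|=\max_i|z_i|/s_i$. We need a standard fact (compare Tao and Vu, 2008): for some $\gamma=\gamma(d)>0$, every full-dimensional polytope $P\ni0$ has a box $\Pi$ with
$$c+\gamma\Pi\subseteq P\subseteq\Pi\quad\text{for some }c\in\mathbb R^d.\tag{3}$$

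To see this, take a centred ellipsoid $E$ with $c+E\subseteq P\subseteq c+dE$ (John, 1948). Since $0\in P$, we have $P\subseteq2dE$. In the Euclidean structure with unit ball $E$, the lattice has a basis for which $\prod|b_i|$ is at most $A'=2^{d(d-1)/4}$ times the determinant (Lenstra, Lenstra and Lovász, 1982). Cramer's rule and Hadamard's inequality give $|z_i||b_i|\le A'|x|$. With $s_i=2dA'/|b_i|$, we obtain $2dE\subseteq\Pi\subseteq2d^2A'E$, and (3) follows.

Two consequences will be used:

- If $P$ contains a cross, then all $s_i\ge1$, since the lattice points of $\Pi$ span $\mathbb R^d$.
- If all $s_i\ge3/\gamma$, then $P/2$ contains a translated box with half-sides at least $3/2$, and therefore a cross.

**Lemma 3:**

*There is a $\beta=\beta(d)\ge1$ with the following property. Let the polytope $P$ contain $0$ and a cross, and let $\Pi$ satisfy (3). Then there is a set $Q$ of $O(1)$ lattice points, depending only on $\Pi$, such that*

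*(i) $\operatorname{vol}\operatorname{conv}(P\cup\{q\})\ge2\operatorname{vol}P$ for all $q\in Q$;*

*(ii) every convex set $K\supseteq P$ that misses $Q$ lies in $\beta\Pi$.*

*Proof of Lemma 3:*

Put $\kappa=\gamma^{d-1}/(2d)$. Given $y$ with $\|y\|\ge1$, choose a coordinate $i$ that attains the norm. Form the pyramid with apex $y$ whose base is the section of $c+\gamma\Pi$ through $c$ on which $z_i$ is constant. Since $\|c\|\le1$, its volume shows that
$$\operatorname{vol}\operatorname{conv}(P\cup\{y\})\ge\kappa(\|y\|-1)\operatorname{vol}\Pi.\tag{4}$$
Define
$$\alpha=1+2/\kappa,\qquad\beta=\alpha+A\big((2\alpha)^d+2d\big)/\kappa,$$
and fix an integer $J>(2\omega+1)(2\beta)^d$.

In the coordinates $z_i$, the lattice points of $\beta\Pi$ form a product of integer intervals, with $N_1,\dots,N_d$ points. In the $i$-th interval, keep every $h_i$-th point, starting with the first, where $h_i=\lceil N_i/J\rceil$. This leaves a grid of at most $J^d$ points. Let $Q$ consist of the grid points outside $\alpha\Pi$. Then (i) follows from (4).

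We show next that a convex set $C\subseteq\beta\Pi$ which misses the grid contains at most a fraction $(2\omega+1)/J$ of the lattice points of $\beta\Pi$. Replace $C$ by the convex hull of its lattice points. Fix integer values for the coordinates with $N_i\le J$, all of whose values were kept. If no other coordinates remain, the resulting slice of $C$ is empty. Otherwise, the slice avoids a translate of the lattice with spacings $h_i$. By the flatness theorem, some form $\sum u_iz_i/h_i$ in the remaining coordinates, with integers $u_i$ not all zero, varies by at most $\omega$ on the slice. If $u_i\ne0$, every line parallel to $b_i$ contains at most $\omega h_i+1\le(2\omega+1)N_i/J$ lattice points of the slice. Summing over lines and slices proves the assertion.

Now let $K\supseteq P$ be convex and not contained in $\beta\Pi$. It has a point of norm $\beta$, so by (4) and Lemma 2,
$$\#(K\cap\beta\Pi)\ge\big((2\alpha)^d+2d\big)\operatorname{vol}\Pi.$$
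As all $s_i\ge1$, we have $\#(\alpha\Pi)\le(2\alpha)^d\operatorname{vol}\Pi$ and $\#(\beta\Pi)\le(2\beta)^d\operatorname{vol}\Pi$. Hence one of the $2d$ convex sets $K\cap\beta\Pi\cap\{\pm z_i>\alpha s_i\}$ has at least $\operatorname{vol}\Pi$ lattice points. This is at least a fraction $(2\beta)^{-d}>(2\omega+1)/J$ of those of $\beta\Pi$. That set therefore contains a grid point, which belongs to $Q$. ∎

The set-up reads as follows:

```
t ← L,  P ← convex hull of ±e_1, ..., ±e_d.
REPEAT
    Find a box Π for P as in (3), and the set Q of Lemma 3.
    IF p_q ≥ p_0 exp(−t) for some q in Q
        THEN P ← conv(P ∪ {q})
    ELSE IF t ≥ 2 and min s_i ≥ 3/γ
        THEN P ← P/2,  t ← t/2
UNTIL P was left unchanged.
σ_i ← d β s_i  (1 ≤ i ≤ d).
```

**Theorem 2:**

*For every $p\in\mathcal C_d(\delta)$, the set-up halts after $O(L)$ evaluations. With the final values of $t$ and $\Pi$, every lattice point $x=\sum z_ib_i$ satisfies*
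$$p_x\le g(x):=p_0\exp\Big(1-\sum_i|z_i|/\sigma_i\Big),$$
*and $p_x\le e^{-t}g(x)$ if $x\notin\beta\Pi$. Furthermore, $\sum_xg(x)\lesssim\min(B_d,e^t)$.*

*Proof of Theorem 2:*

At all times, $1\le t\le L$, $0\in P\subseteq K_t$, and $P$ contains a cross. There are at most $\log_2L$ halvings, each of which divides $\operatorname{vol}P$ by $2^d$. Every other change at least doubles $\operatorname{vol}P$. The volume starts at $2^d/d!$ and, by Theorem 1, never exceeds $\operatorname{vol}K_L\lesssim e^{2L}$. So there are $O(L)$ rounds, with $O(1)$ evaluations each.

In the last round $K_t$ misses $Q$, so $K_t\subseteq\beta\Pi$. Put $\rho=\|x\|/\beta$, and note that $\sum|z_i|/\sigma_i\le\rho$. If $\rho\le1$, then $g(x)\ge p_0\ge p_x$. If $\rho>1$, then $x/u\notin K_t$ for $1<u<\rho$, and convexity gives $f(x)\ge uf(x/u)>ut$. Thus $f(x)\ge t\rho\ge t+\rho-1$, and $p_x\le e^{-t}g(x)$.

Finally, by (3),
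$$\sum_xg(x)\le e\,p_0\prod_i(1+2\sigma_i)\lesssim p_0\operatorname{vol}\Pi\lesssim p_0\operatorname{vol}K_t.$$
On halting, either $t<2$, or some $s_i<3/\gamma$, in which case $K_t$ has width at most $6\beta/\gamma$. Theorem 1 gives the stated bound in both cases. ∎

The difference of two iid geometric variates has a two-sided geometric distribution. Rejection from $g$ therefore takes the following form:

```
REPEAT
    Generate iid exponential variates E_1, E'_1, ..., E_d, E'_d
        and a uniform [0,1] variate U.
    Z_i ← ⌊σ_i E_i⌋ − ⌊σ_i E'_i⌋  (1 ≤ i ≤ d).
    X ← Z_1 b_1 + ... + Z_d b_d.
UNTIL U exp(1 − Σ |Z_i|/σ_i) ≤ p_X / p_0.
RETURN X.
```

The loop is executed $\sum g(x)=O(B_d)$ times on average. Since $L\le B_d$, the total cost of $n$ variates is $O(nB_d)$.

In the plane, the dominating function can be improved. We use a dyadic step function, like the one in Chewi et al. (2022).

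**Theorem 3:**

*For $p\in\mathcal C_2(\delta)$, a set-up with $O(L)$ evaluations yields a dominating function whose sum is bounded by an absolute constant. Hence $n$ variates can be generated at cost $O(L+n)$.*

*Proof of Theorem 3:*

Run the set-up above. If $t<2$, then $g$ will do. Otherwise we may assume $s_2<3/\gamma$. Outside $\beta\Pi$, the function $e^{-t}g$ dominates $p$ and has bounded sum. It remains to treat the points $zb_1+hb_2$ with $|z|\le\beta s_1$, in the boundedly many rows $|h|\le3\beta/\gamma$.

Consider the rows $h\ge1$, and put $\varphi(u)=f(ub_1+b_2)$ for real $u$. By convexity,
$$f(zb_1+hb_2)\ge h\,\varphi(z/h)\ge\varphi(z/h).\tag{5}$$
One of the points $\pm e_1,\pm e_2$ equals $z_0b_1+h_0b_2$ with $h_0\ge1$, so $\varphi$ is finite at the known point $u_0=z_0/h_0$. Since $K_L\subseteq(L/t)K_t\subseteq L\beta\Pi$, we have $|u_0|\le S:=\lceil L\beta s_1\rceil$. Also $s_1\le\operatorname{vol}\Pi\lesssim e^{2L}$, so $\log S\lesssim L$.

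Evaluate $\varphi$ at $\lfloor u_0\rfloor$ and $\lceil u_0\rceil$. If both values are infinite, put $k=\lfloor u_0\rfloor$; then $\varphi(u)=\infty$ for $|u-k|\ge1$. Otherwise, find a minimizer $k$ of $\varphi$ among the integers of $[-S,S]$ by bisection. At each step, compare $\varphi(j)$ with $\varphi(j+1)$, and move towards the known finite value if both are infinite. This takes $O(L)$ evaluations. In either case, $\varphi$ is nondecreasing on $[k+1,S]$ and nonincreasing on $[-S,k-1]$.

Next, evaluate $a_i^\pm=p_0e^{-\varphi(k\pm2^i)}$ for all $i\ge0$ with $k\pm2^i\in[-S,S]$. These are $O(L)$ values of $p$ in row 1. By monotonicity,
$$\sum_{i,\pm}2^ia_i^\pm\le2\sum_jp_{jb_1+b_2}\le2.$$
By (5), $a_i^\pm$ dominates $p$ at the points of row $h$ in $\beta\Pi$ with $2^i\le\pm(z/h-k)<2^{i+1}$. There are at most $h2^i$ such points, so these steps have total mass at most $2h$. At the fewer than $2h$ points with $|z/h-k|<1$, evaluate $p$ and use it as its own bound.

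Negative rows are treated symmetrically. Row $0$ has a mode at $z=0$, and the dyadic steps apply to it directly. The sum of $e^{-t}g$ and these $O(L)$ constant blocks is the required function. ∎

## 4. Lower Bounds

For $d\ge3$, we hide one point of the support in a layer next to that of the mode. Convexity confines this point to a certain polytope, and we make the polytope as large as possible. Its iterated construction is in the spirit of the large simplices with few interior lattice points of Zaks, Perles and Wills (1982).

**Theorem 4:**

*For each $d\ge3$, there are positive constants $c_d$ and $\delta_d$ such that the following holds for $\delta\le\delta_d$ and $1\le n\le\delta^{-1/2}$. Every generator of $n$ variates for $\mathcal C_d(\delta)$ has cost at least $c_d\,nB_d$ on some member of the class with finite support.*

*Proof of Theorem 4:*

Put $k=d-1$, $\lambda=L/3$, $a=2k^2\log\lambda$ and $\nu=\lfloor\lambda/(2a)\rfloor$. For small $\delta$, we have $1\le a\le\lambda/4$ and $\nu\gtrsim L/\ell$. For $x\in\mathbb R^k$, define
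$$\varphi_1(x)=|x_1|/n,\qquad\varphi_j(x)=\max\big(ax_j,\ \varphi_{j-1}(x)-\lambda x_j\big)\quad(2\le j\le k).$$
These functions are convex and nonnegative. Let $\varphi=\varphi_k$ and $G=\{\varphi\le\lambda\}$. We have $\varphi(0)=0$ and $\varphi(\pm e_1)=1/n$, while $\varphi(e_j)=a$ and $\varphi(-e_j)=\lambda$ for $j\ge2$. All these points lie in $G$.

We show first that
$$\sum_{x\in\mathbb Z^k}e^{-\varphi(x)}\lesssim n.\tag{6}$$
If $j\ge2$ and $\varphi_j(x)\le s$, then $|x_j|\le s$ and $\varphi_{j-1}(x)\le2\lambda s$. So $\varphi(x)\le s$ implies $|x_1|\le n(2\lambda)^ks$ and $|x_j|\le(2\lambda)^ks$ for $j\ge2$. Thus $G$ is bounded, and $\#\{\varphi\le s\}\lesssim n\lambda^{k^2}s^k$ for $s\ge1$. It follows that $\sum e^{-\varphi/2}\lesssim n\lambda^{k^2}$.

A lattice point off the first axis has a last nonzero coordinate $x_j$ with $j\ge2$, and $\varphi(x)=\varphi_j(x)\ge a$. Such points contribute at most $e^{-a/2}\sum e^{-\varphi/2}\lesssim n$ to (6). The axis contributes at most $1+2n$. This proves (6).

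Next, let $H$ be the set of primitive vectors in $G$. We show that
$$|H|\gtrsim nB_d.\tag{7}$$
Consider the lattice points with
$$1\le x_1\le n\lambda\nu^{k-1},\qquad\nu^{k+1-j}\le x_j\le2\nu^{k+1-j}\quad(2\le j\le k).$$
They satisfy $\varphi_j(x)\le\lambda\nu^{k-j}$ for all $j$. This is clear for $j=1$, and in the induction step we have $ax_j\le\lambda\nu^{k-j}$ and $\varphi_{j-1}(x)-\lambda x_j\le0$. So they lie in $G$. Their number is at least a constant times
$$n\lambda\,\nu^{k-1+k(k-1)/2}=n\lambda\,\nu^{d(d-1)/2-1}\gtrsim nB_d.$$
For each $x_2$, the range of $x_1$ contains at least $x_2$ consecutive integers. So at least a fraction $\phi(x_2)/(2x_2)$ of its values are coprime to $x_2$, where $\phi$ is Euler's function. The average of $\phi(x)/x$ over $[Y,2Y]$ tends to $6/\pi^2$ as $Y\to\infty$. This proves (7).

For $v\in H$, let $D_v\subset\mathbb R^k\times\mathbb R$ be the convex hull of $G\times\{0\}$ and the three points $(0,-1)$, $(0,1)$, $(v,1)$. It lies in $G\times[-1,1]$. Its bottom face is a point, and its top face is a segment with primitive direction $v$. Its lattice points are therefore those of $G\times\{0\}$ and the three named points.

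Let $p^v$ be proportional on $D_v\cap\mathbb Z^d$ to
$$\exp\big(-\max(0,\ \varphi(x)-\lambda y)\big),\qquad(x,y)\in\mathbb Z^k\times\mathbb Z,$$
and zero elsewhere. This distribution is log-concave, and both the origin and $(v,1)$ have the maximal weight 1. The total weight $W$ does not depend on $v$, and $W\lesssim n$ by (6). Each neighbour of the origin has probability at least $e^{-\lambda}/W\gtrsim\delta^{5/6}$, so $p^v\in\mathcal C_d(\delta)$ for small $\delta$. The distributions $p^v$ differ only in the location of the atom $(v,1)$.

Choose $v$ uniformly in $H$, and let $T$ be the number of evaluations. The output contains $(v,1)$ with probability $1-(1-1/W)^n\ge c$, where $c>0$ depends on $d$ only.

Fix the random input of the generator, and imagine a run in which all the points $(v',1)$, $v'\in H$, are reported to have probability zero. The true run agrees with this one until it evaluates $p$ at $(v,1)$. If the true run returns $(v,1)$ after at most $q$ evaluations, then $(v,1)$ is among the first $q$ points evaluated in the imagined run, or among its $n$ outputs. Hence
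$$c\le\mathbb P(T>q)+\frac{q+n}{|H|}.$$
Take $q=\lfloor c|H|/4\rfloor$. For small $\delta$, (7) gives $n\le c|H|/4$, so $\mathbb P(T>q)\ge c/2$. Thus $\mathbb ET\ge c^2|H|/8\gtrsim nB_d$. This is an average over $v$, so the bound holds for at least one $v$. ∎

The construction fails in the plane, where a layer has only two primitive vectors. There we hide a direction instead, as Chewi et al. (2023) do for densities.

**Theorem 5:**

*There is a $c>0$ such that, for all small $\delta$, every generator of one variate for $\mathcal C_2(\delta)$ has cost at least $cL$ on some member of the class.*

*Proof of Theorem 5:*

Take a prime $R$ between $1/(4\delta)$ and $1/(2\delta)$. For integers $2\le y\le R-2$, let $p^y$ be uniform on the lattice points of the quadrilateral with vertices $(-1,0)$, $(0,-1)$, $(R,y)$, $(0,1)$. This quadrilateral is convex and contains $\pm e_1,\pm e_2$. It has area $R+1$ and four lattice points on its boundary. By Pick's formula, it has $R+4$ lattice points. So $p^y\in\mathcal C_2(\delta)$, and every evaluation returns $0$ or $1/(R+4)$.

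For $i\ge0$, the point $(i,j)$ is in the support if and only if $|j-iy/R|\le1-i/R$. Call it *far* if $i\ge R/4$. There are four support points with $i\le0$, and at most two in each later column. So at least $R/2$ support points are far, and for $R\ge8$ they carry probability at least $1/3$. A given far point lies in the support of $p^y$ for at most 7 values of $y$.

Choose $y$ uniformly. For a fixed random input, the runs with at most $q$ evaluations have at most $2^q$ different outputs. Therefore the number $T$ of evaluations satisfies
$$\frac13\le\mathbb P(T>q)+\frac{7\cdot2^q}{R-3}.$$
With $q=\lfloor\log_2((R-3)/42)\rfloor$, we obtain $\mathbb P(T>q)\ge1/6$, and so $\mathbb ET\gtrsim L$. ∎

Both proofs use exactness only to bound the probability of one event from below. The lower bounds thus remain valid when the law of the whole output may be in error by a small total variation distance, depending on $d$ only. They do rely on the support being unknown, and on evaluations being confined to the lattice.
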